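\documentclass[12pt,letterpaper]{article}
\usepackage{times,amssymb,amsmath}
\usepackage[totalwidth=437pt,totalheight=664pt]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\mal}{\stackrel{\mbox{\tiny$\bullet$}}{}}
\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U}
\newcommand{\Val}{\mathcal V}
\newcommand{\til}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bpf}{\noindent{\sc Proof.}\ }
\newcommand{\ep}{\hfill$\square$\medskip}

\begin{document}
\title{Recovering the factor path from\\ maximal expected utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If returns have independent increments given a factor process, the conditional maximal expected power utility ignores the order in which the local dynamics occur. We ask how much of the factor path is determined by the conditional values for \emph{all} utility functions. We consider one risky asset with finite positive expected return and with downside risk. For paths through finitely many L\'evy regimes, the values agree if and only if the paths differ by changes of leverage, changes of clock speed and exchanges of adjacent complete regimes. In time-changed L\'evy models with jumps and a nonzero calendar-time drift, the values determine any c\`adl\`ag activity path along which activity and expected return are bounded away from zero, provided that the L\'evy process has a Gaussian part or satisfies a moment explosion condition.\\

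Key words: utility maximization, conditionally independent increments, incomplete markets, inverse problem, quadratic hedging
\end{abstract}

\section{Introduction}
Since Merton \cite{merton}, the maximal expected utility from terminal wealth has served as a measure of what a market is worth to an investor. Kallsen and Muhle-Karbe \cite{km} computed it for power utility when the returns have independent increments conditionally on a factor process; see also \cite{vd} for L\'evy switching models. Given the whole path of the factor, an investor with unit wealth and relative risk aversion $p$ obtains
\begin{equation}\label{e:km}
\frac{1}{1-p}\exp\left(\int_0^T\alpha_t\,dt\right),
\end{equation}
where $\alpha_t$ depends only on $p$ and on the local characteristics at time $t$. This expression forgets most of the path. For example, no power investor distinguishes a volatility that jumps up and slowly decays from its time reversal.

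For continuous prices the same holds for every utility function. The conditioned market is then complete, so that only the law of the state price density matters (cf.\ \cite{dybvig}), and this law is determined by the integrated squared Sharpe ratio. Incomplete markets in which one state price density serves all investors are studied in \cite{ksb,msz}. With jumps, however, the relevant density typically depends on the investor. This raises the question that we address here: \emph{which features of the factor path are determined by the conditional values of all investors together?} Inverse problems in portfolio choice usually infer preferences from behaviour in a known market, as in \cite{cho}. We are not aware of earlier work on the present question.

For a single asset with finite positive expected return and downside risk, we answer it in two settings. If the path runs through finitely many L\'evy regimes, Theorem \ref{t:words} lists all coincidences. Two paths have the same values exactly if they are related by rescaling the asset, rescaling time, and exchanging adjacent \emph{complete} regimes. Theorem \ref{t:paths} concerns the time-changed L\'evy models of \cite{cgmy} with jumps and a nonzero drift in calendar time. If the L\'evy process has a Gaussian part, or if its moments explode as in the variance gamma model, the values determine the entire activity path. This path only has to be c\`adl\`ag, with activity and expected return bounded away from zero. In both cases it suffices to consult investors whose relative risk aversion is almost constant and sufficiently large.

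We start from a second-order expansion of the value around the myopic portfolio of \cite{km}. That such expansions lead to quadratic hedging, and can be proved by matching primal and dual bounds, is known from Henderson \cite{henderson} and Kramkov and S\^irbu \cite{ksa,ksb}. The hedging formula for power payoffs goes back to \cite{hkk,gor}. Our contribution is to invert it. To this end we represent regimes by affine maps, in the spirit of the Magnus embedding \cite{magnus}, and remove them one at a time by a Phragm\'en--Lindel\"of argument of the kind used for the local Borg--Marchenko theorem \cite{bennewitz}. For general paths we use a differential equation in the risk aversion instead. Section 2 contains the model and the expansion, Section 3 the main results, and Section 4 examples. Three analytic lemmas are proved in the appendix.

Our notation follows \cite{js}. Thus $\varphi\mal X$ is a stochastic integral and $\E(X)$ a stochastic exponential. All L\'evy triplets refer to $h(x)=x$ in place of a truncation function, so that their first entry is the mean.

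\section{Setup}
There is one risky asset with discounted price $S=S_0\E(X)$ on $[0,T]$. In the framework of \cite{km}, fixing the path of the factor turns $X$ into a process with independent increments and deterministic local characteristics
$$w=(b_t,c_t,K_t)_{t\in[0,T]}.$$
We call $w$ a \emph{scenario} and work directly with this conditioned model, in the augmented filtration of $X$. A \emph{utility function} is an increasing concave function $u:(0,\infty)\to\rr$, with $u(0):=u(0+)$. Its \emph{conditional value} in the scenario $w$ is
$$\Val_w(u):=\sup\big\{E(u(1+\varphi\mal S_T)):\ \varphi\in L(S),\ 1+\varphi\mal S\ge0\big\}.$$
Expectations are set to $-\infty$ if the negative part is not integrable. For an interval $I$, we write $\U_I$ for the smooth utility functions with $u'>0$ and $-xu''(x)/u'(x)\in I$ for all $x>0$.

\begin{assumption}\label{a:regime}\rm
Every triplet $(b,c,K)$ that occurs in a scenario is a \emph{regime}, by which we mean the following.
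\begin{enumerate}
\item $K$ is concentrated on $(-1,\infty)\setminus\{0\}$ and $\int(x^2\wedge|x|)K(dx)<\infty$.
\item The expected return $b$ is strictly positive.
\item There is downside risk, i.e.\ $c>0$ or $K((-1,0))>0$.
\end{enumerate}
\end{assumption}

A regime is called \emph{complete} if $K=0$, or if $c=0$ and $K$ is concentrated in one point. These are the Brownian and the Poisson case. We study two classes of scenarios.

\subsection*{Regime-switching models}
Suppose that the scenario is a step function. By a deterministic time change, a regime $A=(b,c,K)$ that lasts for a time $\tau$ may be replaced with $\tau A=(\tau b,\tau c,\tau K)$ lasting for one unit of time. We therefore write the scenario as a \emph{word} $w=A_1\cdots A_n$, where $A_j$ prevails on $[j-1,j)$. Consider the following \emph{moves} and their inverses.
\begin{enumerate}
\item \emph{Leverage.} Replace the triplet of a L\'evy process $L$ with that of $aL$, where $a>0$ and the new triplet is again a regime.
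\item \emph{Clock speed.} Replace two neighbours $(\sigma A)(\tau A)$ with $(\sigma+\tau)A$, where $\sigma,\tau>0$.
\item \emph{Exchange.} Swap two neighbours that are both complete.
\end{enumerate}
We write $w\sim w'$ if finitely many moves lead from $w$ to $w'$. Two regimes are \emph{similar} if one arises by leverage from a positive multiple of the other.

\subsection*{Time-changed L\'evy models}
Let $B$ be a L\'evy process with triplet $(b,c,K)$, where $c$ and $K$ satisfy Parts 1 and 3 of Assumption \ref{a:regime}. For $\mu\in\rr$ consider
\begin{equation}\label{e:tc}
X_t=\mu t+B_{\int_0^ty_sds}.
\end{equation}
An \emph{activity path} is a c\`adl\`ag function $y$ on $[0,T]$ with $\inf_ty_t>0$ and $\inf_t(\mu+by_t)>0$. Its scenario is
$$(b_t,c_t,K_t)=y_t\,(\beta_t,c,K),\qquad\beta_t:=b+\mu/y_t,$$
and we denote its conditional values by $\Val_y$. Both $y$ and $\beta$ stay in compact subsets of $(0,\infty)$.

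\subsection*{Power utility and its perturbations}
For a regime, set
\begin{equation}\label{e:Phi}
\Phi(p,\pi):=pc\pi+\int x\left(1-(1+\pi x)^{-p}\right)K(dx).
\end{equation}
On $(0,\infty)\times(0,1)$ this function is smooth with positive partial derivatives. Moreover, $\Phi(p,0+)=0$, and $\Phi(p,1/2)\to\infty$ as $p\to\infty$. Given finitely many scenarios from the above classes, we can therefore choose $p_0\ge1$ such that, for $p>p_0$, the equation
\begin{equation}\label{e:foc}
\Phi_t(p,\pi_t)=b_t
\end{equation}
has a solution $\pi_t\in(0,1/2)$ that is bounded away from zero in $t$. \emph{In what follows, $p_0$ is such a number for the scenarios under discussion, and $p>p_0$.} By \cite[Theorem 3.1]{km}, $V:=\E(\pi\mal X)$ is the optimal wealth process for $u(x)=x^{1-p}/(1-p)$.

The process $\log V$ has independent increments, and its jumps are at least $-\log2$. For $\re\zeta\le1$, \cite[Theorem 25.17]{sato} gives $E(V_t^\zeta)=\exp\int_0^t\kappa_s(\zeta)ds$ with
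$$\kappa(\zeta)=\zeta\pi b+\tfrac12\zeta(\zeta-1)c\pi^2+\int\left((1+\pi x)^\zeta-1-\zeta\pi x\right)K(dx).$$
Define $R\sim P$ by $dR/dP=V_T^{1-p}/E(V_T^{1-p})$. The increments of $\log V$ remain independent under $R$, and
$$E_R(V_t^\xi)=\exp\int_0^t\psi_s(\xi)ds,\qquad\psi(\xi):=\kappa(1-p+\xi)-\kappa(1-p),\qquad\re\xi\le1.$$
Equation \eqref{e:foc} says that $\psi(-1)=0$, so $1/V$ is an $R$-martingale. In particular, $V_T^{-1}dR$ is an equivalent local martingale measure for $V$, and hence for $X$ and $S$.

On $D:=\{(\xi,\eta)\in\mathbb C^2:\re\xi<1/2,\ \re\eta<1/2\}$ we define the holomorphic functions
$$\Gamma_t(\xi,\eta):=\psi_t(\xi+\eta)-\psi_t(\xi)-\psi_t(\eta),\qquad
G_t(\xi,\eta):=\frac{\Gamma_t(\xi,-1)\Gamma_t(\eta,-1)}{\Gamma_t(-1,-1)}.$$
Let $\nu_t$ be the image of $(1+\pi_tx)^{1-p}K_t(dx)$ under $x\mapsto z=\log(1+\pi_tx)$. Then
\begin{equation}\label{e:Gram}
\Gamma_t(\xi,\eta)=\int e_\xi e_\eta\,d\varrho_t,\qquad
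e_\xi(z):=\frac{e^{\xi z}-1}{z},\qquad
\varrho_t(dz):=c_t\pi_t^2\delta_0(dz)+z^2\nu_t(dz),
\end{equation}
where $e_\xi(0):=\xi$. The measure $\varrho_t$ is finite, lives on $[-\log2,\infty)$, and charges $(-\infty,0]$. It is concentrated in one point if and only if the regime is complete.

The next lemma extracts all the information that we need from the values.

\begin{lemma}\label{l:data}
Let $I\subset(p_0,\infty)$ be an open interval and $p\in I$. The restriction of $\Val_w$ to $\U_I$ determines the functions
$$\Gamma_w:=\int_0^T\Gamma_t\,dt\qquad\mbox{and}\qquad
F_w:=\int_0^TG_t\exp\left(-\int_t^T\Gamma_s\,ds\right)dt\qquad\mbox{on }D.$$
\end{lemma}

\bpf \emph{Step 1}: The $R$-local martingale $M:=V_-\mal(1/V)$ has jumps in $(-1,1]$. Since $\pi\neq0$, the assets $(1,S)$ and $(1,V)$ generate the same wealth processes. After a change of numeraire, the admissible wealth processes are therefore exactly the products $VY$ with $Y=1+\vartheta\mal M\ge0$ and $\vartheta\in L(M)$.

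For imaginary $\xi$, consider the bounded $R$-martingale $H^\xi_t:=V_t^\xi\exp\int_t^T\psi_s(\xi)ds$. Because $H^\xi V^{-1}\exp(-\int_0^\cdot\Gamma_s(\xi,-1)ds)$ is an $R$-martingale, we have $d\langle H^\xi,M\rangle_t=H^\xi_{t-}\Gamma_t(\xi,-1)dt$ under $R$. In the same way, $d\langle M\rangle_t=\Gamma_t(-1,-1)dt$. The Galtchouk--Kunita--Watanabe projection of $H^\xi$ on $M$ is thus
$$Z^\xi=\left(H^\xi_-\frac{\Gamma(\xi,-1)}{\Gamma(-1,-1)}\right)\mal M.$$
The integrand is bounded, since $e_\xi/e_{-1}$ is bounded on $\rr$. For imaginary $\xi,\eta$ we obtain
\begin{equation}\label{e:cov}
E_R(Z^\xi_TZ^\eta_T)=\int_0^TE_R(H^\xi_tH^\eta_t)\,G_t(\xi,\eta)\,dt=E_R(V_T^{\xi+\eta})\,F_w(\xi,\eta).
\end{equation}

\emph{Step 2}: Let $f$ be a real-valued finite linear combination of functions $z\mapsto e^{\xi z}$ with imaginary $\xi$. For small $|\eps|$,
$$u_\eps(x):=-\int_x^\infty s^{-p}(1+\eps f(\log s))\,ds$$
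belongs to $\U_I$. By Step 1, $H:=f(\log V_T)$ can be written as $E_R(H)+Z_T+N_T$. Here $Z$ and $N$ are square-integrable $R$-martingales with bounded jumps that start at zero, $Z$ is an integral with respect to $M$, and $\langle N,M\rangle=0$. We claim that
\begin{equation}\label{e:exp}
\Val_w(u_\eps)=E(u_\eps(V_T))+\frac{\eps^2}{2p}E(V_T^{1-p})E_R(Z_T^2)+o(\eps^2).
\end{equation}
For any admissible wealth process $VY$,
$$E(u_\eps(V_TY_T))-E(u_\eps(V_T))=E(V_T^{1-p})\,E_R(\phi_\eps(Y_T-1))$$
with the random concave function
\begin{align*}
\phi_\eps(h)&:=\int_1^{1+h}s^{-p}\big(1+\eps f(\log V_T+\log s)\big)ds\\
&\phantom{:}=(1+\eps H)h-\frac p2h^2+O(|h|^3+|\eps|h^2).
\end{align*}
The error bound is uniform in $\omega$ and $|h|\le1/2$. Let $Z^{(n)},N^{(n)}$ be the bounded martingales obtained by stopping when $|Z|+|N|$ first exceeds $n$. The choice $Y=1+\eps Z^{(n)}/p$ is admissible for small $|\eps|$ and yields
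$$E_R(\phi_\eps(Y_T-1))=\frac{\eps^2}{2p}E_R\big((Z^{(n)}_T)^2\big)+O(|\eps|^3).$$

For the upper bound, let $\Theta:=1+\eps E_R(H)+\eps N^{(n)}$, which is positive for small $|\eps|$. Since $[\Theta,M]$ is a local martingale, $\Theta Y$ is a nonnegative $\sigma$-martingale under $R$ for every admissible $Y$. It is thus a supermartingale by \cite[Proposition 3.1]{kallsen}, whence $E_R(\Theta_T(Y_T-1))\le0$. Consequently,
\begin{align*}
E_R(\phi_\eps(Y_T-1))&\le E_R\Big(\sup_{h\ge-1}(\phi_\eps(h)-\Theta_Th)\Big)\\
&=\frac{\eps^2}{2p}E_R\big((Z_T+N_T-N^{(n)}_T)^2\big)+O(|\eps|^3).
\end{align*}
Here we have used that $\phi_\eps'-\Theta_T$ changes sign at some $h=O(|\eps|)$, uniformly in $\omega$. Letting first $\eps\to0$ and then $n\to\infty$ proves \eqref{e:exp}.

\emph{Step 3}: The term $E(u_\eps(V_T))$ is affine in $\eps$, with intercept $E(V_T^{1-p})/(1-p)$. Its slope is linear in $f$, and the complex-linear extension of the slope maps $z\mapsto e^{\xi z}$ to
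$$E(V_T^{1-p})E_R(V_T^\xi)/(1-p+\xi).$$
By \eqref{e:exp}, the values therefore determine $E_R(V_T^\xi)$ and its continuous logarithm $\int_0^T\psi_t(\xi)dt$ for imaginary $\xi$. They also determine the quadratic form $f\mapsto E_R(Z_T^2)$ and, by polarization, the left-hand side of \eqref{e:cov}. This gives $\Gamma_w$ and $F_w$ on $(i\rr)^2$, and hence on $D$ by the identity theorem.\ep

\section{Identification of the factor path}
We begin with the classification of regime-switching scenarios.

\begin{theorem}\label{t:words}
Let $w,w'$ be finite words of regimes in the sense of Assumption \ref{a:regime}, and let $I\subset(p_0,\infty)$ be a nonempty open interval. The following are equivalent.
\begin{enumerate}
\item $w\sim w'$.
\item $\Val_w(u)=\Val_{w'}(u)$ for all utility functions $u$.
\item $\Val_w(u)=\Val_{w'}(u)$ for all $u\in\U_I$.
\end{enumerate}
\end{theorem}

\bpf \emph{Step 1}: We show 1 $\Rightarrow$ 2. Moves 1 and 2 do not affect the attainable terminal wealths. For Move 3, build both markets from the same independent L\'evy processes $L^1,\dots,L^n$ on $[0,1]$, concatenated in the respective order. A measure $Q\sim P$ is a local martingale measure if and only if each piece is a local $Q$-martingale in its own filtration, enlarged at time zero by the preceding pieces.

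For a complete piece, L\'evy's characterization of Brownian motion and Watanabe's characterization of the Poisson process show what this means: under $Q$, the piece has one prescribed law and is independent of the preceding ones. For two adjacent complete pieces the resulting condition is symmetric. Both markets thus have the same equivalent local martingale measures. By the superhedging theorem (cf.\ \cite[Proposition 3.1 and its proof]{ks}), a nonnegative claim is dominated by an admissible terminal wealth if and only if its expectation is at most one under all these measures. Hence the values agree.

As 2 $\Rightarrow$ 3 is trivial, it remains to prove 3 $\Rightarrow$ 1.

\emph{Step 2}: Fix $p\in I$. For a regime $A$, write $\Gamma_A,G_A,\varrho_A$ for the objects of Section 2. On the quadrant $(-\infty,0)^2$ we have $\Gamma_A>0$. There we set
$$d_A:=1-G_A/\Gamma_A,\qquad J_w:=1-e^{-\Gamma_w}-F_w=\int_0^T(\Gamma_t-G_t)e^{-\int_t^T\Gamma_sds}dt.$$
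Appending a regime to a word $v$ acts by an affine map:
\begin{equation}\label{e:rec}
\Gamma_{vA}=\Gamma_v+\Gamma_A,\qquad J_{vA}=d_A+e^{-\Gamma_A}(J_v-d_A).
\end{equation}
For the empty word, both functions are zero. In view of Lemma \ref{l:data}, it suffices to show that
\begin{equation}\label{e:same}
(\Gamma_w,J_w)=(\Gamma_{w'},J_{w'})
\end{equation}
implies $w\sim w'$. We use induction on the sum of the lengths of the two words.

Consider a ray $(\xi,\eta)=(-s,-as)$ with $a>0$. Call a function \emph{negligible} on this ray if it is $O(e^{-\delta s^2})$ as $s\to\infty$, for some $\delta>0$. For $s>0$ we have $e_{-s}<0$ on $\rr$ and $e_{-s}\le-s$ on $(-\infty,0]$. For complex $s$ with $\re s\ge0$ we have $|e_{-s}|\le|s|2^{\re s}$ on $[-\log2,\infty)$. Thus \eqref{e:Gram} gives
\begin{align}
\Gamma_A(-s,-as)&\ge as^2\varrho_A((-\infty,0]),&&s>0,\notag\\
|\Gamma_A(-s,-as)|+|G_A(-s,-as)|&\le\mbox{const}\cdot|s|^22^{(1+a)\re s},&&\re s\ge0.\label{e:growth}
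\end{align}
So $e^{-\Gamma_A}$ is negligible, while $d_A$ and $J_v$ grow at most exponentially. By \eqref{e:rec},
\begin{equation}\label{e:last}
J_{vA}-d_A\ \mbox{ is negligible on every ray.}
\end{equation}

\emph{Step 3}: Let $C,C'$ be possibly empty words of complete regimes. The sum $\varrho_C$ of the measures of the letters of $C$ consists of finitely many atoms in $(-\infty,0]$. Letters whose atoms have the same location are similar by Lemma \ref{l:alg}(1). If $\varrho_C=\varrho_{C'}$, sorting and merging the letters therefore shows $C\sim C'$. If $\varrho_C\ne\varrho_{C'}$, then
$$(\Gamma_{C'}-\Gamma_C)(-s,-s)=\int e_{-s}^2\,d(\varrho_{C'}-\varrho_C)$$
is dominated for large $s$ by the leftmost atom of $\varrho_{C'}-\varrho_C$. It then eventually has a constant sign and modulus at least $\delta s^2$, for some $\delta>0$.

By Lemma \ref{l:alg}(2), $J_w(-2,-2)=0$ if and only if all letters of $w$ are complete. In this case \eqref{e:same} shows that the same is true of $w'$, and the preceding paragraph yields $w\sim w'$. This also starts the induction.

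\emph{Step 4}: Otherwise, write $w=vAC$ and $w'=v'A'C'$ with incomplete regimes $A,A'$ and possibly empty words $C,C'$ of complete regimes. Since $d$ vanishes for complete regimes, \eqref{e:rec} and \eqref{e:same} give
$$J_{vA}=e^{\Gamma_C-\Gamma_{C'}}J_{v'A'}.$$
Suppose that $\varrho_C\neq\varrho_{C'}$. By Step 3 and symmetry, we may assume that $e^{\Gamma_C-\Gamma_{C'}}$ is negligible on the diagonal $a=1$. Then so are $J_{vA}$, $d_A$ by \eqref{e:last}, and $\Gamma_A-G_A=d_A\Gamma_A$. By \eqref{e:growth} and Lemma \ref{l:PL}, $\Gamma_A-G_A$ vanishes on the diagonal. This contradicts Lemma \ref{l:alg}(2). Hence $C\sim C'$, and \eqref{e:same} holds for $vA$ and $v'A'$.

\emph{Step 5}: Now \eqref{e:last} shows that
$$G_A\Gamma_{A'}-G_{A'}\Gamma_A=(d_{A'}-d_A)\Gamma_A\Gamma_{A'}$$
is negligible on every ray. By Lemma \ref{l:PL} it vanishes on $(-\infty,0)^2$, and thus on $D$. Lemma \ref{l:alg}(3) yields $\Gamma_{A'}=\tau\Gamma_A$, where we may assume $\tau\ge1$ by symmetry. According to Lemma \ref{l:alg}(1), Moves 1 and 2 transform $v'A'$ into $v''A$, where $v'':=v'((\tau-1)A)$ if $\tau>1$ and $v'':=v'$ if $\tau=1$. These moves leave $(\Gamma,J)$ unchanged. Since the map \eqref{e:rec} is injective, \eqref{e:same} holds for $v$ and $v''$. The induction hypothesis gives $v\sim v''$, and therefore $w\sim w'$.\ep

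\noindent{\bf Remarks.}
\begin{enumerate}
\item Identify words with the same values. The theorem says that the resulting monoid under concatenation is a free product. One factor is the commutative monoid of complete words, and there is one further factor $([0,\infty),+)$ for each similarity class of incomplete regimes.
\item Call a word \emph{reduced} if its letters are incomplete and no two neighbours are similar. Two reduced words have the same values only if they agree letter by letter, up to leverage. Indeed, Move 3 never applies. Moves 1 and 2 preserve, up to leverage, the list of regimes obtained by merging all runs of similar neighbours. In particular, the $n!$ orderings of $n$ pairwise dissimilar incomplete regimes have $n!$ different value functionals, although they all share \eqref{e:km}.
\end{enumerate}

A general path has no last regime that could be removed. For time-changed L\'evy models we argue differently.

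\begin{theorem}\label{t:paths}
In the model \eqref{e:tc}, suppose that $\mu\ne0$, $K\ne0$, and that one of the following holds.
\begin{enumerate}
\item[(a)] $c>0$.
\item[(b)] For some $\gamma\in(1,\infty)$, the moment $m(q):=\int_{(1,\infty)}x^qK(dx)$ is finite exactly for $q<\gamma$.
\end{enumerate}
Let $y,\til y$ be activity paths, and let $I\subset(p_0,\infty)$ be a nonempty open interval. If $\Val_y=\Val_{\til y}$ on $\U_I$, then $y=\til y$ on $[0,T)$.
\end{theorem}

\bpf \emph{Step 1}: Let $\Phi$ be formed with $(c,K)$, and let $\pi(p,\beta)$ solve $\Phi(p,\pi)=\beta$, so that $\pi_t=\pi(p,\beta_t)$. Differentiating \eqref{e:Phi} and comparing with \eqref{e:Gram}, we find
$$y_t\pi_t\,\partial_p\Phi(p,\pi_t)=-\partial_\xi\Gamma_t(0,-1),\qquad
y_t\pi_t^2\,\partial_\pi\Phi(p,\pi_t)=p\,\Gamma_t(-1,-1).$$
The implicit function theorem therefore gives
\begin{equation}\label{e:r}
r_t:=-p\,\partial_p\log\pi(p,\beta_t)=-\lim_{\eta\to0}\frac{\Gamma_t(\eta,-1)}{\eta\,\Gamma_t(-1,-1)}.
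\end{equation}
The limit is uniform in $t$. Moreover, $r_t$ is positive and bounded in $t$, locally uniformly in $p$. Put $\gamma:=2$ in case (a), and define in both cases
$$k_t:=y_t\pi_t^\gamma,\qquad\tau_p(t):=\int_t^Tk_s\,ds.$$

\emph{Step 2}: Fix $p\in I$ and $\lambda>0$. We construct sequences $\xi_n,\eta_n,a_n$, independent of the activity path, such that
\begin{equation}\label{e:limits}
\eta_n\to0,\qquad\Gamma_t(\xi_n,\eta_n)\to-\lambda k_t,\qquad\Gamma_t(\xi_n,-1)/a_n\to-k_t,
\end{equation}
boundedly in $t$.

In case (a), take $\xi_n=in$, $\eta_n=i\lambda/(cn)$ and $a_n=c\xi_n$. The functions $e_{\xi_n}/\xi_n$ and $e_{\eta_n}/\eta_n$ are bounded by one and converge pointwise to $1_{\{0\}}$ and $1$, respectively. Since $\varrho_t(\{0\})=ck_t$ and $\sup_t\varrho_t(\rr)<\infty$, \eqref{e:limits} follows from \eqref{e:Gram}.

In case (b), the functions $\Gamma_t$ and $F_y$ extend holomorphically to $\{\re\xi<\gamma+p-1,\ \re\eta<0\}$, and $F_y$ is still determined by the values there. Take $q_n\uparrow\gamma$, $\xi_n=q_n+p-1$ and $a_n=m(q_n)\uparrow\infty$. For large $n$, choose $\eta_n<0$ with
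$$\int_{(1,\infty)}x^{q_n}(1-x^{\eta_n})K(dx)=m(q_n)-m(q_n+\eta_n)=\lambda.$$
Then $m(q_n+\eta_n)\to\infty$, which forces $\eta_n\to0$. For $\eta\in[-1,0)$ we have
$$\frac{\Gamma_t(\xi_n,\eta)}{y_t}=c\pi_t^2\xi_n\eta-\int\big((1+\pi_tx)^{q_n}-(1+\pi_tx)^{1-p}\big)\big(1-(1+\pi_tx)^\eta\big)K(dx).$$
For fixed $x_0$, the first term and the integral over $\{x\le x_0\}$ are $O(|\eta|)$, uniformly in $t$ and $n$. On $\{x>x_0\}$ the integrand equals $(\pi_t^\gamma+o(1))x^{q_n}(1-x^\eta)$ as $x_0,n\to\infty$, uniformly in $t,x,\eta$. Indeed, $(1-(1+\pi_tx)^\eta)/(1-x^\eta)$ lies between $1$ and $\log(1+\pi_tx)/\log x$. Inserting $\eta=\eta_n$ and $\eta=-1$ gives \eqref{e:limits}, because $m(q_n-1)$ stays bounded.

\emph{Step 3}: By \eqref{e:r}, \eqref{e:limits} and dominated convergence,
$$\lim_{n\to\infty}\frac{F_y(\xi_n,\eta_n)}{a_n\eta_n}=\int_0^Tk_tr_t\,e^{\lambda\tau_p(t)}dt=\int_0^\infty e^{\lambda\tau}d\Lambda_p(\tau).$$
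Here $\Lambda_p$ is defined by $\Lambda_p(\tau_p(t)):=\int_t^Tk_sr_s\,ds$ and is constant beyond $\tau_p(0)$. Lemma \ref{l:data} and the uniqueness of Laplace transforms show that $y$ and $\til y$ have the same function $\Lambda_p$ for each $p\in I$. This function is Lipschitz, locally uniformly in $p$. It is strictly increasing precisely on $[0,\tau_p(0)]$, so $\tau_p(0)=\til\tau_p(0)$. Here and below, a tilde marks objects belonging to $\til y$.

\emph{Step 4}: We now synchronize the clocks of different investors. By \eqref{e:r},
\begin{equation}\label{e:ode}
\partial_p\tau_p(t)=-\frac\gamma p\int_t^Tk_sr_s\,ds=-\frac\gamma p\,\Lambda_p(\tau_p(t)).
\end{equation}
By Step 3, $p\mapsto\til\tau_p(t)$ solves the same differential equation for every $t$. Fix $p_1\in I$ and define an increasing homeomorphism $\chi$ of $[0,T]$ by $\til\tau_{p_1}(\chi(t))=\tau_{p_1}(t)$. Gronwall's lemma, applied to \eqref{e:ode}, yields
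$$\til\tau_p(\chi(t))=\tau_p(t)\qquad\mbox{for all }p\in I,\ t\in[0,T].$$
Since $y$ and $\til y$ are right-continuous, $\chi$ has a positive right derivative $\dot\chi$ on $[0,T)$. Differentiating from the right, we obtain
\begin{equation}\label{e:ratio}
\dot\chi(t)\,\til y_{\chi(t)}\,\pi(p,\til\beta_{\chi(t)})^\gamma=y_t\,\pi(p,\beta_t)^\gamma,\qquad p\in I,\ t<T.
\end{equation}

\emph{Step 5}: By \eqref{e:ratio}, the quotient $\pi(p,\til\beta_{\chi(t)})/\pi(p,\beta_t)$ does not depend on $p\in I$. As $K\neq0$, Lemma \ref{l:prop} gives $\til\beta_{\chi(t)}=\beta_t$. As $\mu\ne0$, this means $\til y_{\chi(t)}=y_t$. Now \eqref{e:ratio} reads $\dot\chi=1$. Hence $\chi$ is the identity, and the proof is complete.\ep

\noindent{\bf Remarks.}
\begin{enumerate}
\item Neither $\mu\neq0$ nor $K\ne0$ can be dropped. For $\mu=0$, a time change shows that only $\int_0^Ty_tdt$ matters. The case $K=0$ is discussed in Section 4. Some further condition is needed as well, because Move 3 applies if $B$ is a Poisson process with drift. We do not know whether incompleteness of $B$ can replace (a) and (b) for all activity paths. For step paths it can, see Corollary \ref{c:step}.
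\item Both theorems are uniqueness statements. Their proofs use analytic continuation, and we make no claim about the stability of the reconstruction.
\end{enumerate}

\section{Examples}
We return to the three families of models considered in \cite[Section 4]{km}.

\subsection*{Generalized Black--Scholes models}
All regimes with $K=0$ are similar. A word of such regimes is equivalent to a single letter, which is characterized by the integrated squared Sharpe ratio $\int_0^Tb_t^2/c_t\,dt$. Now interrupt the diffusive dynamics by finitely many crisis periods, that is, consider $C_0A_1C_1\cdots A_nC_n$ with nonempty Brownian words $C_j$ and incomplete regimes $A_j$. No move carries a Brownian letter across a crisis. By Theorem \ref{t:words}, the values determine exactly the following: the number of crises, their regimes in the correct order up to leverage, and the integrated squared Sharpe ratio of each separate $C_j$.

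\subsection*{Barndorff-Nielsen and Shephard (2001)}
Let $Z$ be a subordinator independent of $B$, let $a>0$, and let
\begin{equation}\label{e:OU}
dy_t=-ay_t\,dt+dZ_t,\qquad y_0>0.
\end{equation}
For $c=1$ and $K=0$, \eqref{e:tc} is the model of \cite{bns} without leverage effect. Given $y$, the market is complete and its state price density is lognormal. All conditional values are therefore functions of the single number $\int_0^T(\mu+by_t)^2/y_t\,dt$.

\subsection*{Carr et al.\ (2003)}
The picture changes as soon as $B$ has jumps, however small or rare they are.

\begin{cor}\label{c:OU}
Consider \eqref{e:tc} and \eqref{e:OU} with $\mu>0$, $b\ge0$ and $K\ne0$. Suppose that (a) or (b) of Theorem \ref{t:paths} holds. Then the conditional values for all utility functions determine the path of $Z$ on $[0,T)$. In particular, they determine the time and size of every jump of the activity before $T$.
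\end{cor}

\bpf We have $y_t\ge y_0e^{-aT}$ and $\mu+by_t\geq\mu$, so every path of $y$ is an activity path. Apply Theorem \ref{t:paths} and use $Z_t=y_t-y_0+a\int_0^ty_sds$.\ep

Condition (a) covers jump diffusions such as those of Merton and Kou. Condition (b) covers the variance gamma model. There the positive logarithmic jumps have a L\'evy density proportional to $e^{-\gamma z}/z$, and $\gamma>1$ because the mean is finite. Normal inverse Gaussian models satisfy neither condition, but they fall under the following result.

\begin{cor}\label{c:step}
In the model \eqref{e:tc}, let $\mu\ne0$ and $K((-1,0))>0$. If $c=0$, suppose that $K$ is not concentrated in one point. Then two activity paths with finitely many steps and with the same values for all utility functions coincide on $[0,T)$.
\end{cor}

\bpf Let a path take the value $y_j$ on its $j$th maximal interval of constancy, of length $\tau_j>0$. Its word has the incomplete letters $\tau_jy_j(b+\mu/y_j,c,K)$. Leverage by a factor other than one moves the left endpoint of the support of $K$. Two such letters are therefore similar only if their activities agree, and they are related by leverage only if they are equal. The words are thus reduced, and the second remark after Theorem \ref{t:words} identifies all $y_j$ and $\tau_j$.\ep

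\appendix
\section{Appendix}
The first lemma shows that the function $G_A/\Gamma_A$ identifies an incomplete regime up to similarity.

\begin{lemma}\label{l:alg}
Let $A,A'$ be regimes and $p>p_0$.
\begin{enumerate}
\item For $\tau>0$, we have $\Gamma_{A'}=\tau\Gamma_A$ if and only if $A'$ arises from $\tau A$ by leverage.
\item If $A$ is complete, then $G_A=\Gamma_A$. Otherwise $G_A(-2,-2)<\Gamma_A(-2,-2)$.
\item If $A$ is incomplete and $G_A\Gamma_{A'}=G_{A'}\Gamma_A$ on $D$, then $\Gamma_{A'}=\tau\Gamma_A$ for some $\tau>0$.
\end{enumerate}
\end{lemma}

\bpf 1. Let $L$ be a L\'evy process with triplet $A$. Leverage by $a$ divides $\pi$ by $a$, so it changes neither $\pi L$ nor $\Gamma_A$. Also, $\Gamma_{\tau A}=\tau\Gamma_A$. Conversely,
\begin{equation}\label{e:lap}
\partial_\xi\partial_\eta\Gamma_A(\xi,0)=\int e^{\xi z}\varrho_A(dz)
\end{equation}
determines $\varrho_A$, and hence the Gaussian coefficient and the L\'evy measure of $\pi L$. Multiplying \eqref{e:foc} by $\pi$ expresses the mean of $\pi L$ in terms of these two. So $\Gamma_A$ determines the law of $\pi L$.

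2. The first claim is immediate from \eqref{e:Gram}. The second is the Cauchy--Schwarz inequality in $L^2(\varrho_A)$. It is strict because $e_{-2}(z)/e_{-1}(z)=1+e^{-z}$ is injective.

3. The function $\Gamma_A(\xi,-1)/\xi$ is holomorphic near zero, where it takes the value $\int e_{-1}d\varrho_A\ne0$. The same holds for $A'$. Multiply $A$ and $A'$ by constants such that $\varrho_A$ and $\varrho_{A'}$ have mass one. Near the origin, the hypothesis then becomes
\begin{equation}\label{e:fe}
\Gamma_{A'}(\xi,\eta)=g(\xi)g(\eta)\Gamma_A(\xi,\eta),
\end{equation}
where $g$ is holomorphic, real on the real axis, and $g(0)=1$. We have to show that $g=1$.

Set $a(\xi):=\partial_\eta\Gamma_A(\xi,0)=\psi'(\xi)-\psi'(0)$. Then $a(0)=0$, $a'(0)=1$ and
$$(\partial_\xi-\partial_\eta)\Gamma_A(\xi,\eta)=a(\eta)-a(\xi).$$
By \eqref{e:fe}, the corresponding function for $A'$ is $ga$. Apply $\partial_\xi-\partial_\eta$ to \eqref{e:fe} and divide by $g(\xi)g(\eta)$. With $\ell:=g'/g$ and $j:=1/g-1$, this gives
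$$(\ell(\xi)-\ell(\eta))\,\Gamma_A(\xi,\eta)=a(\eta)j(\xi)-a(\xi)j(\eta).$$
Differentiation with respect to $\eta$ at zero yields $j=(\ell-2\ell(0))a$. Substituting this back, we arrive at
$$(\ell(\xi)-\ell(\eta))\,\big(\Gamma_A(\xi,\eta)-a(\xi)a(\eta)\big)=0.$$
If the second factor vanished identically, we would have $G_A=\Gamma_A$ on $D$, contrary to Part 2. So $\ell$ is constant. Thus $g(\xi)=e^{\ell\xi}$ and $e^{-\ell\xi}-1=-\ell a(\xi)$. If $\ell\ne0$, then $a'(\xi)=e^{-\ell\xi}$, and \eqref{e:lap} shows that $\varrho_A$ is a point mass. As $A$ is incomplete, we conclude that $\ell=0$.\ep

The second lemma is classical.

\begin{lemma}\label{l:PL}
Let $h$ be holomorphic near $\{\re s\ge0\}$, with $|h(s)|\le N(1+|s|)^Ne^{N\re s}$ on this half-plane for some $N\in\mathbb N$. If $h(s)=O(e^{-\delta s^2})$ as $s\to\infty$ along the real axis, for some $\delta>0$, then $h$ vanishes on the half-plane.
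\end{lemma}

\bpf After division by a multiple of $(1+s)^Ne^{Ns}$, we may assume $|h|\le1$. For each $n$, the function $e^{ns}h(s)$ is of exponential type and is bounded on the imaginary axis and on the positive real axis. By the Phragm\'en--Lindel\"of principle it is bounded on both quadrants. It is then bounded on the half-plane by its supremum on the imaginary axis, which is at most one. Let $n\to\infty$.\ep

Without jumps, the optimal fractions $\beta/(pc)$ for two different drifts are proportional as functions of $p$. The last lemma shows that this never happens in the presence of jumps.

\begin{lemma}\label{l:prop}
Let $(\beta,c,K)$ and $(\til\beta,c,K)$ be regimes with $K\neq0$. If $\pi(p,\til\beta)/\pi(p,\beta)$ is constant for $p$ in a nonempty open subinterval of $(p_0,\infty)$, then $\beta=\til\beta$.
\end{lemma}

\bpf Suppose that $\beta<\til\beta$, so that the constant quotient is some $a>1$. Put $\bar\pi:=1/|\inf\operatorname{supp}K|$ if $K$ charges $(-1,0)$, and $\bar\pi:=\infty$ otherwise. The function $\Phi$ is real analytic on $(0,\infty)\times(0,\bar\pi)$. It has $\partial_p\Phi>0$ and increases from $0$ to $\infty$ in $p$. Hence $\Phi(q(\pi),\pi)=\beta$ defines a real analytic function $q:(0,\bar\pi)\to(0,\infty)$. By hypothesis,
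\begin{equation}\label{e:two}
\Phi(q(\pi/a),\pi)=\til\beta
\end{equation}
holds on an interval, and therefore on all of $(0,\bar\pi)$.

\emph{Case 1}: $\bar\pi=\infty$. Then $c>0$, all jumps are positive, and $q(\pi)\le\beta/(c\pi)$. The integrands in $\Phi(q(\pi),\pi)$ and $\Phi(q(\pi),a\pi)$ are bounded by $x\wedge(a\beta x^2/c)$ and tend to zero as $\pi\to\infty$. Hence $\til\beta=a\lim_{\pi\to\infty}c\pi q(\pi)=a\beta$. On the other hand, $\Phi(p,\cdot)$ is strictly concave and vanishes at zero, so $\til\beta<a\beta$. This is a contradiction.

\emph{Case 2}: $\bar\pi<\infty$. Since $a>1$, the function $\hat q(\pi):=q(\pi/a)$ is analytic at $\bar\pi$. Choose $\delta\in(0,\bar\pi/6)$ such that $\hat q$ is holomorphic with positive real part on $\{|\pi-\bar\pi|<6\delta\}$. Set
$$\pi_0:=\bar\pi-\delta,\qquad d(x):=1/|x|-\pi_0,\qquad\Xi:=\{x<0:\ \delta\le d(x)\le2\delta\}.$$
Note that $K(\Xi)<\infty$. The contribution of $x\notin\Xi$ to the left-hand side of \eqref{e:two} is holomorphic on $\{|\pi-\pi_0|<2\delta\}$, because $\re(1+\pi x)$ is locally bounded away from zero there, uniformly in $x\in\operatorname{supp}K\setminus\Xi$. By \eqref{e:two}, the Taylor series at $\pi_0$ of
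$$h(\pi):=\int_\Xi|x|(1+\pi x)^{-\hat q(\pi)}K(dx)$$
thus has radius of convergence at least $2\delta$.

We estimate its coefficients by singularity analysis, following \cite{fo}. For $x\in\Xi$, substitute $\pi=\pi_0+d\zeta$ with $d=d(x)$, so that $1+\pi x=|x|d(1-\zeta)$. The numbers $q_x:=\hat q(1/|x|)$ lie in a compact subset of $(0,\infty)$, and $\hat q(\pi)-q_x=O(|1-\zeta|)$. Hence
$$(1+\pi x)^{-\hat q(\pi)}=(|x|d)^{-q_x}(1-\zeta)^{-q_x}+O\big(|1-\zeta|^{1/2-q_x}\big)$$
on the slit disc $\{|\zeta|<2\}\setminus[1,2)$, uniformly in $x\in\Xi$.

The coefficient of $\zeta^n$ in the first term is at least a positive constant times $n^{q_x-1}$. The coefficient of the remainder is $O(n^{q_x-3/2})$. To see this, apply Cauchy's formula along the circle $|\zeta|=3/2$, both sides of the segment $[1+1/n,3/2]$, and the circle $|\zeta-1|=1/n$. Both estimates are uniform in $x\in\Xi$. For large $n$ the total coefficient is therefore at least $1/n$ on $\Xi$, and the $n$th Taylor coefficient of $h$ at $\pi_0$ is at least
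$$\frac1n\int_\Xi|x|\,d(x)^{-n}K(dx)\ \ge\ \frac1n\Big(\frac{3\delta}2\Big)^{-n}\int_{\Xi\cap\{d\le3\delta/2\}}|x|\,K(dx).$$
The last integral is positive, because $-1/\bar\pi$ belongs to the support of $K$. So the radius of convergence is at most $3\delta/2$, which is again a contradiction.\ep

\begin{thebibliography}{99}\small
\bibitem{bns} O.~Barndorff-Nielsen and N.~Shephard. Non-Gaussian Ornstein--Uhlenbeck-based models and some of their uses in financial economics. \emph{J. R. Stat. Soc. B} 63 (2001), 167--241.
\bibitem{bennewitz} C.~Bennewitz. A proof of the local Borg--Marchenko theorem. \emph{Comm. Math. Phys.} 218 (2001), 131--132.
\bibitem{cgmy} P.~Carr, H.~Geman, D.~Madan and M.~Yor. Stochastic volatility for L\'evy processes. \emph{Math. Finance} 13 (2003), 345--382.
\bibitem{cho} A.~Cox, D.~Hobson and J.~Ob{\l}\'oj. Utility theory front to back: inferring utility from agents' choices. \emph{Int. J. Theor. Appl. Finance} 17 (2014).
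\bibitem{dybvig} P.~Dybvig. Distributional analysis of portfolio choice. \emph{J. Business} 61 (1988), 369--393.
\bibitem{fo} P.~Flajolet and A.~Odlyzko. Singularity analysis of generating functions. \emph{SIAM J. Discrete Math.} 3 (1990), 216--240.
\bibitem{gor} S.~Goutte, N.~Oudjane and F.~Russo. Variance optimal hedging for continuous time additive processes and applications. arXiv:1302.1965.
\bibitem{henderson} V.~Henderson. Valuation of claims on nontraded assets using utility maximization. \emph{Math. Finance} 12 (2002), 351--373.
\bibitem{hkk} F.~Hubalek, J.~Kallsen and L.~Krawczyk. Variance-optimal hedging for processes with stationary independent increments. \emph{Ann. Appl. Probab.} 16 (2006), 853--885.
\bibitem{js} J.~Jacod and A.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Second edition, Springer, 2003.
\bibitem{kallsen} J.~Kallsen. $\sigma$-localization and $\sigma$-martingales. \emph{Theory Probab. Appl.} 48 (2004), 152--163.
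\bibitem{km} J.~Kallsen and J.~Muhle-Karbe. Utility maximization in models with conditionally independent increments. arXiv:0911.3608.
\bibitem{ks} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 9 (1999), 904--950.
\bibitem{ksa} D.~Kramkov and M.~S\^irbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.} 16 (2006), 1352--1384.
\bibitem{ksb} D.~Kramkov and M.~S\^irbu. Sensitivity analysis of utility-based prices and risk-tolerance wealth processes. \emph{Ann. Appl. Probab.} 16 (2006), 2140--2194.
\bibitem{magnus} W.~Magnus. On a theorem of Marshall Hall. \emph{Ann. of Math.} 40 (1939), 764--768.
\bibitem{merton} R.~Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econ. Stat.} 51 (1969), 247--257.
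\bibitem{msz} O.~Mostovyi, M.~S\^irbu and T.~Zariphopoulou. On the analyticity of the value function in optimal investment and stochastically dominant markets. arXiv:2002.01084.
\bibitem{sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{vd} L.~Vostrikova and Y.~Dong. Utility maximization for L\'evy switching models. arXiv:1807.08982.
\end{thebibliography}

\end{document}
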